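# The Oracle Rate in Time-varying Additive Models: A Sharp Threshold at $n^{2/5}$ Visits per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying additive model for sparse longitudinal data, each component can be estimated as well as if the others were known. We determine how far this oracle property extends, in terms of minimax rates, when each of $n$ subjects is observed $N$ times. We assume twice differentiable components, a design density bounded above and below, smooth centering weights and Gaussian measurement errors, and we allow arbitrary dependence within subjects. At an interior point, the largest ratio of the minimax root mean squared error to that of the oracle, over all covariate processes, has the exact order
$$\min\{\max(1,Nn^{-2/5})^{1/3},\ n^{1/10}\}.$$
The oracle rate is thus attainable for every covariate process if and only if $N=O(n^{2/5})$. One fixed process, with continuous paths and covariates that are independent and uniform at each time, defeats every estimator whenever $N/n^{2/5}\to\infty$. Under strict exogeneity we prove three further results. For given centering weights, a linear estimator attains the minimax rate without knowing the law of the covariates. The threshold is the same for integrated risk. For that risk the threshold disappears if the paths are uniformly Hölder continuous of order $1/2$.

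**Key Words:** Oracle property, minimax lower bound, phase transition, functional data, longitudinal data.

## 1 Introduction

Much of the appeal of additive models comes from the oracle property: not knowing the other components costs nothing to first order. For independent observations, Stone (1985) established this for rates, Mammen et al. (1999) for the bias and variance of smooth backfitting, and Horowitz et al. (2006) for minimax risks. Wahl (2014) related it to the minimal angle between the component spaces.

For a response process $Y(t)$ and covariate processes $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))^\top$, Zhang et al. (2013) introduced the model
$$E\{Y(t)\mid \mathbf Z(t)=\mathbf z\}=m(t,\mathbf z)=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k). \tag{1}$$
They proved that smooth backfitting has the oracle bias and variance at the rate $(nEN)^{-1/3}$, where $n$ is the number of subjects and $N$ the number of visits per subject. Their condition on the covariate process involves only its distribution at a single time. The method is intended for both sparse and dense data, but their theory, in the manuscript of January 2012 to which we refer, keeps $Ee^N$ bounded. We ask how large $N$ can be before no estimator has the oracle rate under a condition of this kind.

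Existing work on growing $N$ describes the passage from sparse to dense rates. For a twice differentiable mean function this occurs at $N\asymp n^{1/4}$ (Cai and Yuan (2011), Zhang and Wang (2016)). With a time-invariant covariate it occurs at $N\asymp n^{1/5}$, where the rate of local linear smoothing becomes $n^{-2/5}$ (Liebl (2019)). Hu et al. (2021) treat a varying-coefficient additive model under both sampling plans, and Shimizu (2024) treats kernel regression with growing clusters. Li (2026) gives minimax bounds when the covariates are drawn independently at each visit. These papers do not compare the additive and oracle problems over all covariate processes. The difficulty is that irregular paths can speed up estimation, as is known from continuous-time density estimation (Castellana and Leadbetter (1986)), so neither problem has a single rate.

We show that, for twice differentiable components and under the assumptions of Section 2, the oracle property has its own transition at $N\asymp n^{2/5}$. This is well inside the dense regime. Below it, the two problems have the same minimax rate for every covariate process. Above it, we find the exact order of the largest pointwise loss. In our examples the covariates are independent at every time, so the component spaces are orthogonal and no condition on their angles can prevent the loss.

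Section 2 defines the model, the risks and a linear estimator. The theorems are stated in Section 3, and the covariate processes behind the lower bounds are constructed in Section 4. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Let $d\ge2$, $n\ge4$ and $N\ge1$. The process $\mathbf Z$ is indexed by $[0,1]$ and takes values in $[0,1]^d$. Write $X(t)=(t,\mathbf Z(t))$. We observe $X_{ij}=(T_{ij},\mathbf Z_i(T_{ij}))$ and
$$Y_{ij}=m(X_{ij})+w_i(T_{ij})+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{2}$$
Here the $(\mathbf Z_i,w_i)$ are i.i.d. copies of $(\mathbf Z,w)$, the visit times are i.i.d. copies of $T$, and the $e_{ij}$ are standard normal. We drop the index $i$ for a generic subject and write $X=X(T)$.

The components are identified by
$$\int_0^1\mu_k(t,z)q_k(t,z)\,dz=0\quad\text{for all }t,\qquad 1\le k\le d, \tag{3}$$
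where the $q_k(t,\cdot)$ are given probability densities. Zhang et al. (2013) use the density of $Z_k(t)$. Another common choice is $q_k\equiv1$.

Let $\mathcal F$ consist of the functions (1) that satisfy (3) and whose components have continuous partial derivatives of orders $0$, $1$ and $2$, all bounded by one in absolute value. The components of an additive function $f$ are written $f_0,\dots,f_d$. We consider two classes of stochastic components:
$$\begin{aligned}
\mathcal W_c&:\quad E\{w(t)\mid\mathbf Z(t)\}=0,\quad E\{w(t)^2\mid\mathbf Z(t)\}\le1\quad\text{for all }t;\\
\mathcal W_s&:\quad E\{w(t)\mid\mathbf Z\}=0,\quad E\{w(t)^2\mid\mathbf Z\}\le1\quad\text{for all }t.
\end{aligned}$$
The first expresses the contemporaneous exogeneity assumed by Zhang et al. (2013). The second, smaller class conditions on the whole path and expresses strict exogeneity. Neither restricts the correlation within subjects.

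A *design* consists of the laws of $T$ and $\mathbf Z$ and the weights $q_k$. All designs are required to satisfy Assumptions (B1)–(B3) in the Appendix. In particular, the density of $X$ is bounded above and below, and the $q_k$ are smooth in $t$.

We call a design *uniform* if $T$ is uniform, $\mathbf Z(t)$ is uniform on $[0,1]^d$ for every $t$, and $q_k\equiv1$. The two choices of centering then agree. A design has *$\alpha$-Hölder paths* if $|\mathbf Z(t)-\mathbf Z(t')|\le c_H|t-t'|^\alpha$ for all $t,t'$, with a nonrandom constant $c_H\geq 1$.

### 2.2 Minimax Risks

Fix a design and a class $\mathcal W\in\{\mathcal W_c,\mathcal W_s\}$. For $x=(t_0,z_0)\in[0,1]^2$, define
$$R(x)=\inf_{\hat\mu_1}\ \sup_{m\in\mathcal F,\,w\in\mathcal W}\big[E\{\hat\mu_1(x)-\mu_1(x)\}^2\big]^{1/2}.$$
The estimator may depend on the design. The *oracle risk* $R^*(x)$ is the same quantity when $\mu_0,\mu_2,\dots,\mu_d$ are known or, equivalently, zero. The oracle observes the same data, so $R^*(x)\le R(x)$.

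We also use two global criteria. The first is $R_\infty=\sup_xR(x)$. The second is the minimax root mean integrated squared error over $[0,1]^2$, denoted by $R_2$. Their oracle versions are $R^*_\infty$ and $R_2^*$.

### 2.3 A Linear Estimator

Following the approach of Donoho (1994) and Armstrong and Kolesár (2018), we choose weights that balance the worst conditional bias against the worst conditional standard deviation. Let $\hat\mu_1(x)=\sum_{i,j}a_{ij}Y_{ij}$, where $a=(a_{ij})$ minimizes
$$\Lambda(a)=\sup_{f\in\mathcal F}\Big|\sum_{i,j}a_{ij}f(X_{ij})-f_1(x)\Big|+\Big\{\sum_i\Big(\sum_j|a_{ij}|\Big)^2\Big\}^{1/2}. \tag{4}$$
The criterion is convex and coercive, and we take the minimizer of least Euclidean norm. The estimator uses the $q_k$ but needs no other knowledge of the design.

## 3 Asymptotic Properties

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the constant $c_0$ in the assumptions. Put
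$$h=\max\{(nN)^{-1/6},n^{-1/5}\},\qquad M=\max\{1,Nn^{-2/5}\}=\max\{1,Nh^2\}.$$
Our main result gives the largest possible cost of not knowing the other components.

**Theorem 1.** *Suppose that (B1)–(B3) hold, and let $\mathcal W$ be either $\mathcal W_c$ or $\mathcal W_s$.*

*(i) For every design, all $n,N$ and every $x\in[0,1]^2$,*
$$R(x)\le C\min\{M^{1/3},n^{1/10}\}\,R^*(x).$$

*(ii) Let $0<z_0<1$. For all $n,N$ there is a uniform design with continuous paths such that*
$$R(x)\ge c\min\{M^{1/3},n^{1/10}\}\,R^*(x),$$
*where $c$ may also depend on $z_0$.*

The quantity $Nh^2$ is the order of the expected number of visits that one subject makes to a smoothing window in the $(t,z_1)$ plane. The oracle rate is guaranteed exactly as long as this number stays bounded. The worst loss then grows until $N\asymp n^{7/10}$. From that point on, the oracle can have the parametric rate $n^{-1/2}$ while no estimator in the additive model improves on $n^{-2/5}$.

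The design in part (ii) depends on $n$ and $N$. The next theorem shows that one fixed design has the same threshold.

**Theorem 2.** *For every $0<\alpha<1/2$ there are a number $\gamma\in(0,1)$ and a uniform design with $\alpha$-Hölder paths, neither depending on $n$ or $N$, with the following properties. For either class $\mathcal W$, all $n,N$ and every $x=(t_0,1/2)$,*
$$R(x)\ge cn^{-2/5},\qquad R^*(x)\le C\{(nN)^{-2/7}+n^{-2/(4+\gamma)}\}.$$
*In particular, $R(x)/R^*(x)\to\infty$ whenever $n\to\infty$ and $N/n^{2/5}\to\infty$. Moreover, $R^*_\infty\le Cn^{-2/(4+\gamma)}$ when $N\ge n$. The constants may depend on $\alpha$.*

Under strict exogeneity the minimax rate of each design can be identified. Define
$$\|f\|_N^2=E\max_{1\le j\le N}f(X_j)^2,\qquad \omega(x)=\sup\{f_1(x):f\in\mathcal F,\ \|f\|_N^2\le1/n\}.$$

**Theorem 3.** *Suppose that (B1)–(B3) hold and $\mathcal W=\mathcal W_s$. For every design and all $n,N,x$, the estimator defined by (4) satisfies*
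$$c\,\omega(x)\le R(x)\le\sup_{m\in\mathcal F,\,w\in\mathcal W_s}\big[E\{\hat\mu_1(x)-\mu_1(x)\}^2\big]^{1/2}\le C\omega(x).$$

By Theorem 1, this estimator has the oracle rate under $\mathcal W_s$ for all designs when $N=O(n^{2/5})$. The same threshold governs the global criteria.

**Theorem 4.** *Suppose that (B1)–(B3) hold and $\mathcal W=\mathcal W_s$. For $r\in\{2,\infty\}$ and all $n,N$,*
$$c\min\{M^{2/9},n^{1/10}\}\le\sup_{\text{designs}}R_r/R_r^*\le CM^{1/2}.$$
*The lower bound is achieved by a uniform design with continuous paths.*

Finally, the global criteria suffer no loss when the paths are regular enough.

**Theorem 5.** *Suppose that (B1)–(B3) hold, $\mathcal W=\mathcal W_s$, and the design has $1/2$-Hölder paths. Then $R_r\le CR_r^*$ for $r\in\{2,\infty\}$ and all $n,N$, where $C$ may also depend on $c_H$.*

For $r=\infty$, Theorem 2 shows that the exponent $1/2$ cannot be lowered.

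## 4 Construction of the Designs

The examples mix two kinds of subjects, which we call movers and stayers after Blumen et al. (1955).

A *chain* $S\subset[0,1]^2$ is a union of closed rectangles in which the upper right corner of each is the lower left corner of the next. Peano's curve runs from $(0,0)$ to $(1,1)$, carries Lebesgue measure on $[0,1]$ to that on $[0,1]^2$, and is $1/2$-Hölder (Milne (1980)). Traverse the rectangles of $S$ in order by rescaled copies of this curve, giving each a time proportional to its area, and then retrace the route. This defines a continuous map $\Phi:\mathbb R/\mathbb Z\to S$ that carries the uniform law to the uniform law.

Let $\phi:[0,1]\to\mathbb R$ be a continuous function, called the clock. With probability $|S|$, the area of $S$, a subject is a *mover*, with
$$(Z_1(t),Z_2(t))=\Phi\{U+\phi(t)\},\qquad U\text{ uniform on }\mathbb R/\mathbb Z.$$
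Otherwise it is a *stayer*, and $(Z_1,Z_2)$ is constant in time and uniform on $[0,1]^2\setminus S$. Any further covariates are independent, uniform and constant in time. With $T$ uniform and $q_k\equiv1$, this is a uniform design for every $S$ and $\phi$.

Movers help the oracle because each visits many values of $z_1$. When $S$ lies close to the diagonal, however, they carry almost no information about a perturbation $g(t,z_1)-g(t,z_2)$. Such a perturbation has to be detected from the stayers.

**Design I.** Suppose that $M>1$ and $h=n^{-1/5}\le\min\{z_0,(1-z_0)/2,1/4\}$. Put $\ell=hM^{-1/6}/2$ and $\phi(t)=t/\ell$. The chain starts with the rectangle $[z_0-\ell,z_0]\times[z_0-h/2,z_0]$. It continues along the diagonal with equal squares of side $\eta\le(nN)^{-1/2}$, and ends with the square $[(1+z_0)/2,1]^2$.

**Design II.** For an integer $\nu\ge2$, put
$$\gamma=\frac{\log\nu}{\log(3\nu)},\qquad \epsilon=\frac{1-\gamma}2,\qquad b_s=\frac{4^{-s}}2\quad(s=0,1,\dots).$$
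Partition each side of $1/2$ into intervals as follows. The points whose distance from $1/2$ is in $[b_s/2,b_s]$ form one interval. Those whose distance is in $[b_s/4,b_s/2]$ are divided into $\lceil b_s^{-\epsilon}\rceil$ equal intervals. Let $S$ be the union of the squares $I\times I$ over all these intervals, together with their accumulation point $(1/2,1/2)$. Continuity of $\Phi$ for this infinite chain is checked in Section 6.3.

For the clock, start from $\phi_0(t)=t$. To obtain $\phi_{j+1}$, divide the range of each linear piece of $\phi_j$ into $\nu$ equal parts. Replace the piece by $3\nu$ linear pieces of equal duration, which cross each part forward, backward and forward again. Since $\|\phi_{j+1}-\phi_j\|_\infty\le\nu^{-j}$, there is a uniform limit $\phi$.

**Design III.** Suppose that $M>1$ and $h=n^{-1/5}\le1/4$. Put $\ell=hM^{-1/9}$ and $\phi(t)=t/\ell$. Choose $\eta$ between $hM^{-1/3}/2$ and $hM^{-1/3}$ such that $1/(2\eta)$ is an integer. The chain consists of squares of side $\eta$ along the diagonal of $[0,1/2]^2$, followed by $[1/2,1]^2$.

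## 5 Discussion and Conclusion

In the setting of Section 2, conditions on the covariates at a single time guarantee the oracle rate up to $N\asymp n^{2/5}$ and no further. The failure does not depend on an elaborate error process. In Design I the lower bound $n^{-2/5}$ already holds when $w$ is a normal random intercept independent of the covariates and the components do not vary with time.

Our results concern rates, not limiting distributions or exact constants. We do not claim that smooth backfitting itself attains $R(x)$. The risks are worst cases over stochastic components with no smoothness in $t$, and under $\mathcal W_c$ our upper bound uses the law of the design.

Two questions about integrated risk remain open here. Theorem 4 locates its threshold but not the exact order of the loss beyond it. We have also shown that the exponent in Theorem 5 is sharp only for $R_\infty$.

## 6 Appendix

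### 6.1 Assumptions and Basic Lemmas

The following conditions hold throughout, with a fixed $c_0\ge1$.

**(B1)** The processes $\mathbf Z$ and $w$ are jointly measurable. All pairs $(\mathbf Z_i,w_i)$, times $T_{ij}$ and errors $e_{ij}\sim N(0,1)$ are mutually independent.

**(B2)** The vector $X$ has a density $p$ on $[0,1]^{d+1}$ with $c_0^{-1}\le p\le c_0$.

**(B3)** Each $q_k$ satisfies $c_0^{-1}\le q_k\le c_0$. It has two derivatives in $t$, which are continuous in $t$ and bounded by $c_0$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is convex in $Q$ and is at most the Kullback–Leibler divergence. We use three standard facts.

**(F1)** If $H^2(P,Q)\le4/n$ and $n\ge4$, then any estimator of a parameter $\theta$ from $n$ observations has root mean squared error at least $c\|\theta(P)-\theta(Q)\|$ under $P$ or under $Q$ (Tsybakov (2009), Chapter 2).

**(F2)** Let two convex sets of laws be dominated by a common $\sigma$-finite measure, with $H^2(P,Q)\ge\delta$ for all $P$ in the first and $Q$ in the second. The infimum, over tests based on $n$ observations, of the sum of the two maximal error probabilities is at most $e^{-n\delta/2}$ (Le Cam (1986), Chapter 16).

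**(F3)** If the second derivatives of $g$ are bounded by a constant and $B$ is a cube of side $\ell$ containing $y$, then
$$|g(y)|+\ell|\nabla g(y)|\le C\Big\{\Big(|B|^{-1}\int_Bg^2\Big)^{1/2}+\ell^2\Big\}.$$
This follows from Taylor's theorem and the equivalence of norms on affine functions.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\psi(t,z)=\chi(t)\chi(z)$.

The first lemma shows how much of a perturbation the stochastic component can absorb.

**Lemma 1.** *For every bounded measurable $f$ there is a process $u(t)$, determined by $\mathbf Z$, bounded by one and vanishing wherever $f(X(t))=0$, with the following property. Let $w=\sigma\xi u+w'$, where $0<\sigma\le1$ and $\xi\sim N(0,1)$ is independent of $(\mathbf Z,w')$. Two laws of one subject's data that share this $w$ and have means differing by $f$ have Kullback–Leibler divergence at most $\|f\|_N^2/\sigma^2$.*

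*Proof.* Let $\pi(v)=P\{|f(X)|>v\mid\mathbf Z\}$ and $V=\inf\{v\ge0:\pi(v)\le1/N\}$. Given $\mathbf Z$, the $X_j$ are i.i.d. Since $1-(1-\pi)^N\ge\min(1,N\pi)/2$,
$$E\Big\{\max_jf(X_j)^2\,\Big|\,\mathbf Z\Big\}=\int_0^\infty2v\big[1-\{1-\pi(v)\}^N\big]dv\ge\tfrac12\Big[V^2+NE\{(|f(X)|-V)_+^2\mid\mathbf Z\}\Big].$$

Let $u(t)$ be $f(X(t))/V$ clipped to $[-1,1]$, with $u=0$ if $V=0$. Then $f(X(t))=Vu(t)+\rho(t)$, where $|\rho(t)|=(|f(X(t))|-V)_+$. Adding $f$ to the mean amounts to shifting $\xi$ by $V/\sigma$ and each $e_j$ by $\rho(T_j)$. Conditioning on $\mathbf Z$, $w'$ and the times bounds the divergence by $\frac12E\{V^2/\sigma^2+N\rho(T)^2\}\le\|f\|_N^2/\sigma^2$. □

The process $\xi u$ belongs to $\mathcal W_s$. Apply Lemma 1 and (F1) to the means $0$ and $A^{-1/2}f$, where $A\ge1$. For either class $\mathcal W$ this gives
$$f\in\mathcal F,\quad\|f\|_N^2\le A/n\quad\Longrightarrow\quad R(x)\ge cA^{-1/2}|f_1(x)|. \tag{5}$$
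The same bound holds for $R^*(x)$ if $f=f_1$.

A small constant multiple of $(z_1-z_0)^2-\int(z-z_0)^2q_1(t,z)\,dz$ lies in $\mathcal F$. Its absolute value at $x$ is bounded below because $q_1\le c_0$. Taking $A=n$, we obtain
$$R^*(x)\ge cn^{-1/2},\qquad\omega(x)\ge cn^{-1/2}. \tag{6}$$

Let $\mathcal P$ be the convex hull of the laws of one subject's data under (2), for $m\in\mathcal F$ and $w\in\mathcal W$. It is dominated by the law of $(X_1,\dots,X_N)$ times Lebesgue measure. A mixture is generated by drawing a label independently of $\mathbf Z$, and the deviation of the selected mean from the average mean can be added to $w$. Since $|m|\le d+1$ on $\mathcal F$, every $P\in\mathcal P$ has the form (2) with
$$m_P\in\mathcal F,\qquad w_P/(2d+3)\in\mathcal W. \tag{7}$$
The function $m_P$ and its components are determined by $P$ and are affine in $P$.

**Lemma 2.** *Let $P,Q\in\mathcal P$ satisfy $H^2(P,Q)\le1/n$, and put $f=m_P-m_Q$. For $0\le k\le d$ and every interval $J\subset[0,1]$,*
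$$\int_J\int_0^1f_k^2\,dz\,dt\le\frac Cn\Big(|J|+\frac1N\Big),\qquad\|f_k\|_\infty\le Ch^2,\qquad\|\nabla f_k\|_\infty\le Ch. \tag{8}$$
*For every rectangle $B\subset[0,1]^2$ with sides at most $2\ell$,*
$$\int_{B\times[0,1]^{d-1}}(f-f_1)^2\le\frac{C\ell}n\Big(\ell+\frac1N\Big). \tag{9}$$
*These bounds also hold for every $f\in\mathcal F$ with $\|f\|_N^2\le1/n$.*

*Proof.* Put $v=E\{f(X)^21_J(T)\}$ and $\hat v=N^{-1}\sum_jf(X_j)1_J(T_j)Y_j$. Then $E_P\hat v-E_Q\hat v=v$.

Under either law, $E(Y_j^2\mid X_j)\le C$ by (7), so the diagonal terms of $E\hat v^2$ contribute at most $Cv/N$. Write $Y(t)=m(X(t))+w(t)$. By the Cauchy–Schwarz inequality, the other terms contribute at most
$$E\big[E\{f(X)1_J(T)Y(T)\mid\mathbf Z,w\}^2\big]\le P(T\in J)\,E\{f(X)^21_J(T)Y(T)^2\}\le C|J|v.$$
A second use of that inequality gives $v^2\le2H^2(P,Q)(E_P\hat v^2+E_Q\hat v^2)$. Hence $v\le C(|J|+1/N)/n$.

For fixed $t$, take variances under Lebesgue measure on $[0,1]^d$. Then $\sum_{k\ge1}\operatorname{Var}f_k\le\int f^2d\mathbf z$. By (3), the Lebesgue mean $\bar f_k$ equals $-\int(f_k-\bar f_k)q_k\,dz$, so $\bar f_k^2\le C\operatorname{Var}f_k$. Also $f_0=\int f\,d\mathbf z-\sum_{k\ge1}\bar f_k$. Thus $\sum_{k\ge0}\int f_k^2dz\le C\int f^2d\mathbf z$, and (B2) gives the first bound in (8).

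On any square of side $h$, that bound yields $\int f_k^2\le C(h+1/N)/n\le Ch^6$. The other two bounds in (8) follow from (F3). Inequality (9) holds because $f-f_1$ does not depend on $z_1$. The last assertion follows from Lemma 1. □

The next lemma is a form of the modulus bound of Donoho and Liu (1991). We include a proof that combines tests in the manner of Birgé (2006).

**Lemma 3.** *Let $\theta(P)$ be the value at $x$ of the first component of $m_P$, and let*
$$\Delta=\sup\{|\theta(P)-\theta(Q)|:P,Q\in\mathcal P,\ H^2(P,Q)\le1/n\}.$$
*Then $R(x)\le C\Delta$.*

*Proof.* Lemma 1 and (6) give $\Delta>0$. If $A=nH^2(P,Q)>1$, then $Q'=(1-1/A)P+Q/A$ satisfies $H^2(P,Q')\le1/n$. Therefore
$$|\theta(P)-\theta(Q)|\le\Delta\max\{1,nH^2(P,Q)\}\quad\text{for all }P,Q\in\mathcal P.$$

Consider the finitely many nonempty convex sets $\mathcal P_a=\{P:a\Delta\le\theta(P)<(a+1)\Delta\}$, $a\in\mathbb Z$. If $|a-b|\ge2$, then $nH^2\ge|a-b|-1$ between $\mathcal P_a$ and $\mathcal P_b$. By (F2), there is a test between them with error probabilities at most $2e^{-(|a-b|-1)/2}$.

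Let $\Gamma(a)$ be the largest $|a-b|$ for which this test decides in favor of $b$, and zero if there is none. Let $\hat a$ minimize $\Gamma$. If $|\hat a-a|\ge2$, one of these two indices loses to the other, so $\Gamma(a)\ge|\hat a-a|$. Under $P\in\mathcal P_a$,
$$E\Gamma(a)^2\le2\sum_b(a-b)^2e^{-(|a-b|-1)/2}\le C.$$
Thus $\hat a\Delta$ has root mean squared error at most $C\Delta$. □

The last basic lemma bounds the oracle risk in the examples.

**Lemma 4.** *Consider a design built from a chain $S$ and a clock $\phi$, and let $0<\ell\le1$. Suppose that:*

*(a) for every interval $J\subset[0,1]$ of length $\ell$, the image of Lebesgue measure on $J$ under $\phi$ modulo one has density at most $\kappa\ell$;*

*(b) there is an interval $I\subset[0,1]$ of length $\ell$, at distance at most $\ell$ from $z_0$, over which all vertical sections of $S$ have length at least $a>0$.*

*Then, for either class $\mathcal W$,*
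$$R^*(x)^2\le C\Big\{\ell^4+\frac1{nN\ell^2a}+\frac\kappa{n|S|}\Big\}.$$

*Proof.* Choose $J\ni t_0$ of length $\ell$, and a measurable $S'\subset S\cap(I\times[0,1])$ whose sections over $I$ have length exactly $a$. Let $z_I$ be the midpoint of $I$ and put
$$K_I(z)=\ell^{-1}\{1+12(z_0-z_I)(z-z_I)/\ell^2\}1_I(z).$$
Define $K_J$ in the same way, using $t_0$. The kernel $K_JK_I$ is bounded by $C\ell^{-2}$ and reproduces affine functions at $x$. With the other components set to zero, use the estimator
$$\frac1{nNa}\sum_{i,j}K_J(T_{ij})K_I(Z_{ij1})1_{S'}(Z_{ij1},Z_{ij2})Y_{ij},$$
where $Z_{ijk}=Z_{ik}(T_{ij})$. Since $p\equiv1$, its mean is $\int K_JK_I\mu_1=\mu_1(x)+O(\ell^2)$.

Stayers never enter $S'$. By (a), whatever the value of $U$, a mover spends a time at most $\kappa\ell|S'|/|S|=\kappa a\ell^2/|S|$ in $S'$ during $J$. Separate the diagonal terms and apply the Cauchy–Schwarz inequality to the others, as in Lemma 2. The second moment of one subject's average is then at most
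$$\frac C{(a\ell^2)^2}\Big(\frac1N+\frac{\kappa a\ell^2}{|S|}\Big)a\ell^2.$$
Dividing by $n$ bounds the variance. □

For the clock $\phi(t)=t/\ell$, condition (a) holds with $\kappa=1$.

### 6.2 Proof of Theorem 1

*Part (i).* We turn any pair of laws that is hard to distinguish in the additive problem into such a pair for the oracle.

Take $P,Q,f$ as in Lemma 2. For a sufficiently small constant $c_1$, put
$$\ell=hM^{-1/6},\qquad\lambda=c_1M^{-1/3},\qquad\Psi(t,z_1)=\lambda\,\psi\Big(\frac{t-t_0}\ell,\frac{z_1-z_0}\ell\Big).$$
Let $g=\Psi f_1$ and $\bar g(t)=\int g(t,z)q_1(t,z)\,dz$. By (8), the derivatives of $g$ up to order two are bounded by $C\lambda h^2/\ell^2=Cc_1$. By (B3), the same is true of $\bar g$. Hence $g-\bar g$ is an admissible first component.

Regard $\Psi$ as a function of $(t,\mathbf z)$. Using new independent standard normal variables $e_j'$, replace the responses by
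$$Y_j'=\Psi(X_j)\{Y_j-m_Q(X_j)\}+\{1-\Psi(X_j)^2\}^{1/2}e_j'.$$
This randomization sends $P$ and $Q$ to laws $P'$ and $Q'$ with $H^2(P',Q')\le1/n$. Both have the form (2) with independent standard normal errors. Their means are $\Psi f$ and $0$. Their stochastic components are $\Psi w_P$ and $\Psi w_Q$, which lie in $\mathcal W$ by (7) if $c_1\le1/(2d+3)$.

Let $P''$ have mean $g-\bar g$ and stochastic component $\Psi w_P$. The means of $P'$ and $P''$ differ by $\Psi(f-f_1)+\bar g$. The function $\bar g$ vanishes for $|t-t_0|\ge\ell$, and $\bar g(t)^2\le C\lambda^2\ell\int f_1(t,z)^2dz$. Treat the difference of the means as a shift of the normal errors. Then (8), (9) and $N\ell^2\le M^{2/3}$ give
$$H^2(P',P'')\le\frac N2E\big[\{\Psi(f-f_1)+\bar g\}(X)^2\big]\le\frac{C\lambda^2(N\ell^2+\ell)}n\le\frac1n.$$

Thus $P''$ and $Q'$ both belong to the oracle model, and $H^2(P'',Q')\le4/n$. By (F1),
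$$R^*(x)\ge c\,|\lambda f_1(x)-\bar g(t_0)|.$$
By (8) and (6), $|\bar g(t_0)|\le Ch^3\le Cn^{-1/2}\le CR^*(x)$. It follows that $|f_1(x)|\le CM^{1/3}R^*(x)$, and Lemma 3 gives $R(x)\le CM^{1/3}R^*(x)$.

Lemmas 2 and 3 also give $R(x)\le Ch^2$. When $M>1$ we have $h^2=n^{-2/5}$, so (6) yields $R(x)\le Cn^{1/10}R^*(x)$. This proves (i).

*Part (ii).* Since $R\ge R^*$, the claim is immediate if $M=1$ or $n$ is bounded. Otherwise use Design I, for which $|S|\ge(1-z_0)^2/4$. Lemma 4, with $I=[z_0-\ell,z_0]$, $a=h/2$ and $\kappa=1$, gives
$$R^*(x)^2\le C(h^4M^{-2/3}+n^{-1}).$$

Now let $g(z)=ch^2\chi((z-z_0)/h)$ and $f=g(z_1)-g(z_2)$. The components of $f$ are $\pm(g-\int g)$. For small $c$ we have $f\in\mathcal F$ and $f_1(x)\ge ch^2/2$.

A stayer has $|f|\le h^2$, and has $f\ne0$ with probability $O(h)$. On the first rectangle of the chain, both $g(z_1)$ and $g(z_2)$ equal $ch^2$. On the last square both vanish. On the connecting squares, $|f|\le Ch\eta$. Therefore
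$$\|f\|_N^2\le C(h^5+h^2\eta^2)\le C/n.$$
By (5), $R(x)\ge ch^2$. Dividing by the bound on $R^*(x)$ proves (ii). □

To verify the remark in Section 5, take $w(t)\equiv\xi$. Then $f$ shifts $\xi$ for a stayer, and shifts each $e_j$ by at most $Ch\eta$ for a mover. The divergence is at most $C(h^5+Nh^2\eta^2)\le C/n$, so the same lower bound holds.

### 6.3 Proof of Theorem 2

Use Design II, with $\nu$ so large that $\gamma/(2+\epsilon)\ge\alpha$.

*Regularity.* The linear pieces of $\phi_j$ have duration $(3\nu)^{-j}$. On each of them, every later approximation carries the uniform law to the uniform law on the same interval of length $\nu^{-j}$. Hence so does $\phi$. An interval of length $\ell$ is covered by two such pieces with $\ell\le(3\nu)^{-j}<3\nu\ell$. It follows that $\phi$ is $\gamma$-Hölder and that condition (a) of Lemma 4 holds with $\kappa=C\ell^{-\gamma}$.

The vertical section of $S$ over $z$ has length at least $|z-1/2|^{1+\epsilon}/8$. The part of $S$ over any interval of length $y$ therefore has area at least $cy^{2+\epsilon}$. During a parameter interval of length $v$ in one direction of travel, $\Phi$ crosses at most two partial squares and a run of complete squares. Its displacement is at most $Cv^{1/2}+Cv^{1/(2+\epsilon)}$. Thus $\Phi$ is continuous and the paths are $\gamma/(2+\epsilon)$-Hölder.

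*The oracle risk.* For $z_0=1/2$, take $\ell=b_s/2$, $I=[1/2+\ell,1/2+2\ell]$ and $a=\ell$. Lemma 4 gives
$$R^*(x)^2\le C\{\ell^4+(nN\ell^3)^{-1}+(n\ell^\gamma)^{-1}\}.$$
Choosing $s$ with $\ell\asymp\max\{(nN)^{-1/7},n^{-1/(4+\gamma)}\}$ gives the stated bound.

For arbitrary $z_0$, take $\ell=n^{-1/(4+\gamma)}/4$. Choose $I$ within distance $\ell$ of $z_0$ and at distance at least $\ell$ from $1/2$, so that $a=\ell^{1+\epsilon}/8$ is allowed. If $N\ge n$, then $N\ell^{3+\epsilon}\ge c$, and Lemma 4 gives $R^*_\infty\le C\ell^2$.

*The lower bound.* Let $x=(t_0,1/2)$ and choose $b=b_s\asymp n^{-1/5}$. Put $g=cb^2\psi(2(\cdot-x)/b)$ and $f=g(t,z_1)-g(t,z_2)$. The components of $f$ are $\pm\{g-\int g(t,z)dz\}$. For small $c$ we have $f\in\mathcal F$ and $f_1(x)\ge cb^2/2$.

The stayers contribute at most $Cb^5$ to $\|f\|_N^2$. On $S$, the function $f$ vanishes except in the squares with $b/4\le|z_1-1/2|\le b/2$. There $|z_1-z_2|\le b^{1+\epsilon}$, so $|f|\le Cb^{2+\epsilon}$.

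A mover can have $f(X(t))\ne0$ only if $U+\phi(t)$ enters one of two arcs of length $O(b^2)$ while $|t-t_0|\le b/2$. Since $\phi$ is $\gamma$-Hölder, this has probability $O(b^\gamma)$. As $2\epsilon+\gamma=1$,
$$\|f\|_N^2\le C(b^5+b^{4+2\epsilon+\gamma})\le C/n.$$
Now (5) gives $R(x)\ge cn^{-2/5}$. □

### 6.4 Proof of Theorem 3

The lower bound is (5). For the upper bound, condition on all paths and visit times. Under $\mathcal W_s$, the conditional variance of the estimator is at most $2\sum_i(\sum_j|a_{ij}|)^2$. Its conditional mean squared error is therefore at most $2\min_a\Lambda(a)^2$.

Put $[f]^2=\sum_i\max_jf(X_{ij})^2$. As a norm on the array $(f(X_{ij}))$, the quantity $[f]$ is dual to the second term of (4). The set of vectors $(f_1(x),(f(X_{ij})))$ with $f\in\mathcal F$ is bounded, convex and symmetric. The finite-dimensional minimax theorem, applied to its closure, gives
$$\min_a\Lambda(a)=\hat\omega:=\sup\{f_1(x):f\in\mathcal F,\ [f]\le1\}.$$
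Passing to the closure does not change this supremum, because $f$ may be multiplied by any factor in $(0,1)$. It remains to show that $E\hat\omega^2\le C\omega(x)^2$.

Let $\tau=n^{-3/10}$ and $\mathcal F_\tau=\{f\in\mathcal F:\|f\|_\infty\le\tau\}$. A $C^2$ ball on the square has $\delta$-entropy at most $C/\delta$ in the supremum norm (van der Vaart and Wellner (1996), Theorem 2.7.1). Thus $\mathcal F_\tau$ contains an $n^{-1/2}$-net with at most $\exp(Cn^{1/2})$ elements.

For an element $g$ of the net, $[g]^2$ is a sum of independent variables in $[0,\tau^2]$, with mean $n\|g\|_N^2$. If this mean is at least $8$, Chernoff's inequality gives $P([g]^2\le4)\le\exp(-\tau^{-2})$. Hence, outside an event of probability at most $\exp(Cn^{1/2}-n^{3/5})$, every net element with $[g]\le2$ has $n\|g\|_N^2<8$. Approximation by the net then gives
$$f\in\mathcal F_\tau,\quad[f]\le1\quad\Longrightarrow\quad\|f\|_N\le4n^{-1/2}. \tag{10}$$

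Lemma 2, applied to $f/4$, shows that every $f$ in (10) has $\|f\|_\infty\le Ch^2\le Cn^{-1/3}$. This is smaller than $\tau$ for large $n$. If some $f\in\mathcal F$ with $[f]\le1$ had $\|f\|_\infty>\tau$, then $\tau f/\|f\|_\infty$ would contradict this bound. So (10) holds for all of $\mathcal F$, and $\hat\omega\le4\omega(x)$ outside the exceptional event.

Since $\hat\omega\le1$ always, we obtain $E\hat\omega^2\le16\omega(x)^2+C/n$ for all $n$. By (6), this is at most $C\omega(x)^2$. □

### 6.5 Proofs of Theorems 4 and 5

For a square $B\subset[0,1]^2$ with side $\ell$ and center $(t_B,z_B)$, put $\zeta=2(z-z_B)/\ell$ and
$$g_B(t,z)=c\ell^2\chi\Big(\frac{2(t-t_B)}\ell\Big)\chi(\zeta)\{\zeta-\bar\zeta(t)\},\qquad\bar\zeta(t)=\frac{\int\zeta\chi(\zeta)q_1(t,z)\,dz}{\int\chi(\zeta)q_1(t,z)\,dz}.$$
By (B3), $\bar\zeta$ and its first two derivatives are bounded. For small $c$, the function $g_B$ is an admissible first component supported in $B$, and
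$$|g_B|\le\ell^2,\qquad|\nabla g_B|\le\ell,\qquad\int g_B^2\ge c'\ell^6. \tag{11}$$
Sums of these functions over nonoverlapping squares are also admissible.

**Lemma 5.** *Let $f^1,f^2,\dots$ be finitely many functions with $\|f^s\|_N^2\le1/n$, such that $\sum_s\theta_sf^s\in\mathcal F$ for all $\theta_s\in\{0,1\}$. Suppose that at most two of them are nonzero at any point and that their first components have nonoverlapping supports. Then $R_2^2\ge c\sum_s\int(f_1^s)^2$. The same bound holds for $(R_2^*)^2$ if $f^s=f_1^s$ for all $s$.*

*Proof.* This is Assouad's argument. Let $u_s$ be given by Lemma 1 for $f^s$, and put $w=\sum_s\xi_su_s/\sqrt2$ with independent standard normal $\xi_s$. At most two of the $u_s(t)$ are nonzero, so $w\in\mathcal W_s$. Changing one $\theta_s$ gives a divergence of at most $2/n$ per subject. Split the integrated loss over the supports, average over $\theta$, and apply (F1) to each term. □

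For a square $B$, let $\pi(B)$ be the probability that $(T_j,Z_1(T_j))\in B$ for at least one $j\le N$.

**Lemma 6.** *For every $x$ there is a square $B\subset[0,1]^2$ of side $\ell\le h$, within distance $C\ell$ of $x$, such that*
$$\omega(x)\le C\ell^2,\qquad n\ell^4\pi(B)\le CM.$$
*If the paths are $1/2$-Hölder, then $CM$ may be replaced by a constant depending on $d$, $c_0$ and $c_H$.*

*Proof.* Choose $f\in\mathcal F$ with $\|f\|_N^2\le1/n$ and $f_1(x)\ge\omega(x)/2$. Put $L=f_1(x)^{1/2}+|\nabla f_1(x)|$. By (8), $L\le Ch$.

For a small constant $\delta\le1/2$, take a square $B_0\subset[0,1]^2$ that contains $x$ and has side $\delta L\le h$. Since $f_1(x)+\delta L|\nabla f_1(x)|\ge\delta L^2/2$, (F3) gives $\sup_{B_0}|f_1|\ge cL^2$ when $\delta$ is small enough. Also $|\nabla f_1|\le CL$ on $B_0$. Hence $B_0$ contains a square $B$, whose side $\ell$ is a small constant multiple of $L$, on which $|f_1|\ge2\ell^2$. Moreover, $\omega(x)\le2L^2\le C\ell^2$.

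Let $G=B\times[0,1]^{d-1}$, and define
$$\Omega=\{y\in G:|(f-f_1)(y)|\ge\ell^2\},\qquad v=\ell^{-4}\int_G(f-f_1)^2.$$
By (9), $n\ell^4v\le C(\ell^2+\ell/N)$. A visit in $G$ either lies in $\Omega$ or has $|f|\ge\ell^2$. Markov's inequality therefore gives
$$\pi(B)\le\frac1{n\ell^4}+P(X_j\in\Omega\text{ for some }j). \tag{12}$$
The last probability is at most $c_0N|\Omega|\le c_0Nv$. Thus $n\ell^4\pi(B)\le C(1+N\ell^2)\le CM$.

Now suppose that the paths are $1/2$-Hölder. For a small constant $\delta'<1/2$, (F3) shows that each point of $\Omega$ lies in a cube inside $G$, of side $\delta'\ell$, on which the integral of $(f-f_1)^2$ is at least $c\ell^{d+5}$. These cubes are disjoint for a maximal $\ell$-separated subset of $\Omega$ in the maximum norm. That subset therefore has at most $Cv/\ell^{d+1}$ points, and the $\ell$-neighborhood $\Omega'$ of $\Omega$ has volume at most $Cv$.

A path $X(\cdot)$ that meets $\Omega$ stays in $\Omega'$ for a time at least $\ell^2/c_H^2$. By (B2), the expected time in $\Omega'$ is at most $Cv$. So the last probability in (12) is also at most $Cv/\ell^2$. Since $\min(N,\ell^{-2})(\ell^2+\ell/N)\le2$, the second assertion follows. □

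*Upper bounds.* Let $A=M$ in general, and let $A=1$ for $1/2$-Hölder paths. Write $B_x$ and $\ell_x$ for the square and side given by Lemma 6. By (11),
$$\|g_{B_x}\|_N^2\le\ell_x^4\pi(B_x)\le CA/n,$$
and $|g_{B_x}|\ge c\ell_x^2\ge c\,\omega(x)$ at some point. The oracle version of (5) gives $R_\infty^*\ge cA^{-1/2}\omega(x)$ for every $x$. By Theorem 3, $R_\infty\le CA^{1/2}R_\infty^*$.

For the integrated risk, enclose $B_x$ in a ball centered at $x$ of radius $C\ell_x$. By (6), these radii are bounded away from zero for fixed $n$. The Vitali selection procedure gives finitely many disjoint balls, with centers $x_s$, such that every $x$ is within distance $C\ell_{x_s}$ of some $x_s$ with $\ell_{x_s}\ge\ell_x/2$. Theorem 3 now gives
$$R_2^2\le C\int\omega(x)^2dx\le C\sum_s\ell_{x_s}^6.$$
Lemma 5, applied to $f^s=cA^{-1/2}g_{B_{x_s}}$, gives $(R_2^*)^2\ge cA^{-1}\sum_s\ell_{x_s}^6$. Hence $R_2\le CA^{1/2}R_2^*$. This proves Theorem 5 and the upper bound of Theorem 4.

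*Lower bound in Theorem 4.* We may assume that $M>1$ and $h\le1/4$, and we use Design III. Here $|S|\ge1/4$, and every vertical section of $S$ has length at least $\eta$. Applying the estimator of Lemma 4 at every $x$, with $a=\eta$ and $\kappa=1$, gives
$$(R_r^*)^2\le C(h^4M^{-4/9}+n^{-1}),\qquad r\in\{2,\infty\}.$$

Place at least $ch^{-2}$ nonoverlapping squares $B_s$ of side $h$ in $[0,1]\times[0,1/4]$, and put
$$f^s=c\{g_{B_s}(t,z_1)-g_{B_s}(t,z_2)\}.$$
At most two of these functions are nonzero at any point. The stayers contribute at most $Cc^2h^5$ to $\|f^s\|_N^2$. On $[0,1]\times S$, the function $f^s$ is bounded by $ch\eta$ and is nonzero on a set of volume at most $2h^2\eta$. For the movers, bound the maximum over visits by the sum. This gives
$$\|f^s\|_N^2\le Cc^2(h^5+Nh^4\eta^3)\le Cc^2h^5\le1/n$$
for small $c$. Lemma 5 and (11) give $R_2\ge ch^2$, while (5) and (11) give $R_\infty\ge ch^2$. Dividing by the bound on $R_r^*$ completes the proof. □

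## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42:273–325.

Blumen, I., Kogan, M., and McCarthy, P. J. (1955). *The Industrial Mobility of Labor as a Probability Process*. Cornell University.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics*, 39:2330–2355.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications*, 21:179–193.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270.

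Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19:633–667.

Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12:271–298.

Hu, L., Huang, T., and You, J. (2021). Robust inference in varying-coefficient additive models for longitudinal/functional data. *Statistica Sinica*, 31:773–796.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *Journal of Multivariate Analysis*, 170:315–335.

Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

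Milne, S. C. (1980). Peano curves and smoothness of functions. *Advances in Mathematics*, 35:129–157.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics*, 13:689–705.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, X., Park, B. U., and Wang, J.-L. (2013). Time-varying additive models for longitudinal data. *Journal of the American Statistical Association*, 108:983–998. Manuscript version dated January 4, 2012.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics*, 44:2281–2321.
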